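# Chain decompositions convexify bounded positive-exponent monomials on trees of two-variable cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhang proved that a bounded monomial with positive exponents has a flat lower convex envelope over one two-variable cone in dimension at least three. They named negative exponents and multiple cones as cases outside their argument. We address both, assuming a positive lower value bound and nonzero total degree. Regard the cones as the edges of a graph on the $n$ variables. For arbitrary real exponents and any graph, we characterize flatness by counting the components with positive exponent sum. For one cone we also obtain the closed convex hull explicitly. For positive exponents on a path, we give a closed formula for the lower envelope that takes $O(n^2)$ operations to evaluate, although the domain has $2^{n-1}$ extreme rays. For positive exponents on a tree with $L$ leaves, a linear program with at most $n^{2L-3}$ variables suffices. Exact evaluation is NP-hard on stars, and an exponent linear in $L$ is necessary under the exponential time hypothesis. The path and tree results follow from a rearrangement theorem for decompositions into extreme rays.

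**Keywords:** convex envelope; monomial; two-variable cone; rearrangement; global optimization

**AMS Classification 2020:** 90C26; 52A20; 26B25; 68Q17

## 1. Introduction

Let $n\ge2$ and
$$f(x)=\prod_{k=1}^n x_k^{a_k},\qquad a\in\mathbb R^n,\qquad \beta:=\sum_{k=1}^n a_k\ne0,$$
and fix $0<\ell<u<\infty$. Let $G=(N,E)$ be a graph on $N=\{1,\dots,n\}$ in which each edge $e=(i,j)$ carries numbers $0<p_e<q_e$. The corresponding intersection of two-variable cones is
$$W:=\{x\in\mathbb R^n_{++}: p_ex_i\le x_j\le q_ex_i\ \text{ for all } e=(i,j)\in E\}.$$
We assume that $W$ is nonempty, which is automatic for forests. Put
$$T:=\{x\in W:\ell\le f(x)\le u\},\qquad \mathcal G:=\{(x,f(x)):x\in T\},\qquad \mathcal H:=\operatorname{cl}\operatorname{conv}\mathcal G .$$
The lower envelope is
$$\operatorname{vex}f(x):=\min\{z:(x,z)\in\mathcal H\},\qquad x\in\Omega:=W\cap\operatorname{cl}\operatorname{conv}T.$$
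It is *flat* if it equals $\ell$ throughout $\Omega$. For positive exponents the closures are redundant (Remark 3.2).

Belotti [1] studied this set for one edge and positive exponents. He found the upper envelope for all $n$ and the lower envelope for $n=2$. Yang and Zhang [2] completed that case by proving that the lower envelope is flat for $n\ge3$. They point out that negative exponents need a different domain and that further cones can block their construction [2, Section 4.3].

Our first theorem removes both restrictions and says exactly when flatness holds.

**Theorem 1.1** (Flatness criterion). *Let $a\in\mathbb R^n$ with $\beta\neq0$. Let $P$ be the number of connected components $B$ of $G$, isolated vertices included, with $\sum_{k\in B}a_k>0$. If $\beta>0$, the lower envelope is flat if and only if $P\ge2$. If $\beta<0$, it is flat if and only if $P\ge1$.*

The setting of [2] has $\beta>0$ and $P=n-1$. For one edge and any real exponents with $\beta\ne0$, Corollary 3.4 gives the whole hull, whether or not its lower side is flat.

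For positive exponents, the envelope fails to be flat precisely when $G$ is connected. Our principal theorem computes it when $G$ is a path. The case $n=2$ is Belotti's formula.

**Theorem 1.2** (Lower envelope on a path). *Let $a\in\mathbb R^n_{++}$, and let $W$ be defined by $p_kx_k\le x_{k+1}\le q_kx_k$ for $1\le k<n$. For $x\in W$ and $0\le t\le x_1$, set*
$$M_1(t):=t,\qquad M_{k+1}(t):=\max\{p_kM_k(t),\ x_{k+1}-q_k(x_k-M_k(t))\},\tag{1}$$
$$\Phi(x):=\int_0^{x_1}\prod_{k=1}^n M_k'(t)^{a_k/\beta}\,dt.\tag{2}$$
*Then*
$$\operatorname{conv}T=\{x\in W: f(x)\ge\ell,\ \Phi(x)\le u^{1/\beta}\},\tag{3}$$
*and on this set*
$$\operatorname{vex}f(x)=\begin{cases}\max\{\ell,\ \Phi(x)^\beta\},&\beta\ge1,\\[4pt] \max\Big\{\ell,\ \ell+(u-\ell)\dfrac{\Phi(x)-\ell^{1/\beta}}{u^{1/\beta}-\ell^{1/\beta}}\Big\},&\beta\le1.\end{cases}\tag{4}$$
*The integrand in (2) is a step function with at most $n$ steps. After $2(n-1)$ powers of the ratio bounds are precomputed, $\Phi(x)$ takes $O(n^2)$ arithmetic operations and comparisons.*

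On a tree, the difficulty is governed by the number of leaves.

**Theorem 1.3** (Lower envelope on a tree). *Let $a\in\mathbb R^n_{++}$ and let $G$ be a tree with $L$ leaves.*

*(a) Formulas (3) and (4) hold with $\Phi(x)$ replaced by the value of an explicit linear program, constructed from $x$, with $n$ equations and at most $n^{2L-3}$ nonnegative variables.*

*(b) Consider rational instances with $a=(1,\dots,1)$ whose ratio bounds are $n$th powers of rationals, so that the envelope value is rational. Computing this value is NP-hard on stars, under Turing reductions. If the exponential time hypothesis (ETH) holds, there is $c>0$ such that, for every sufficiently large $L$, no algorithm computes it on trees with $L$ leaves in time $O(|I|^{cL})$, where $|I|$ is the input length.*

The idea behind the path and tree formulas is as follows. An extreme ray of $W$ is specified by the set of edges whose ratio is at its upper bound. Evaluating the envelope amounts to finding a cheapest decomposition of $x$ into these rays. We show that along each unbranched path the edge sets can be made nested without increasing the cost or changing the marginals on the rest of the tree. The nested decomposition is unique, and (1) computes it.

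Related hulls are known for bounded bivariate monomials on boxes [3,4], for multilinear monomials on boxes with at most one positive lower bound [5], and for an inequality between two monomials [6]. Nested sets describe the Lovász extension [7] and the envelopes of Tawarmalani, Richard and Xiong [8]. Unlike in the box case, each coordinate of an extreme ray here depends on all preceding edges of the path, so the order of the chain must be found recursively.

The same cones occur in differential privacy, where several of our ingredients have precedents. Kairouz, Oh and Viswanath [9] reduce sublinear objectives to linear programs over extreme patterns. At $x=(1,\dots,1)$, with $q_k=1/p_k$ independent of $k$, our nested decomposition is the truncated geometric mechanism. Its optimality for other objectives is due to Ghosh, Roughgarden and Sundararajan [10] and to Schmutte and Yoder [11]. Recursion (1) resembles the composition of trade-off functions in group privacy [12]. Our hardness proof uses a reduction of Altschuler and Boix-Adserà [13]. Hardness on stars together with approximability on trees was found for the spread constant by Farhadi, Louis and Tetali [14].

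Section 2 reduces the problem to degree one and proves the rearrangement theorem. Section 3 proves the three theorems above and gives explicit graph hulls. Section 4 covers separation, approximation and the remaining cases.

## 2. Methods

We first use homogeneity to separate the value bounds from the geometry of $W$. We then study decompositions into extreme rays when $G$ is a tree.

### 2.1. Notation and reduction to degree one

Write $\alpha:=a/\beta$ and $F:=f^{1/\beta}$, so that $F$ is positively homogeneous of degree one. Let $\mathcal C_0$ be the convex cone of nonempty finite sums of points $(y,F(y))$ with $y\in W$, and let $\mathcal C$ be its closure. The fiber of $\mathcal C$ over $x\in W$ is a closed interval. Denote its endpoints by $\underline F(x)$ and $\overline F(x)$, so that
$$0\le\underline F(x)\le F(x)\le\overline F(x)\le+\infty .$$
Both functions are positively homogeneous. The first is convex and the second is concave. If $\alpha\ge0$, then $F$ is concave and $\overline F=F$.

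Let $\tau_0<\tau_1$ be the numbers $\ell^{1/\beta},u^{1/\beta}$ in increasing order, and put
$$D:=\operatorname{conv}\{(\tau,\tau^\beta):\tau_0\le\tau\le\tau_1\}.$$
Let $\psi^-$ and $\psi^+$ be the lower and upper boundary functions of $D$. If $\beta<0$ or $\beta\ge1$, then $\psi^-(\tau)=\tau^\beta$ and $\psi^+$ is the secant. If $0<\beta<1$, the roles are exchanged. Both functions increase strictly when $\beta>0$ and decrease strictly when $\beta<0$.

The following lemma puts the scaling argument of [1] in a general form.

**Lemma 2.1** (Homogenization). *We have*
$$\mathcal H=\{(x,z):(x,\tau)\in\mathcal C\text{ and }(\tau,z)\in D\text{ for some }\tau\}.\tag{5}$$
*The same formula with $\mathcal C_0$ in place of $\mathcal C$ describes $\operatorname{conv}\mathcal G$.*

*Proof.* With $\mathcal C_0$, the right side is convex and contains $\mathcal G$. Conversely, suppose that $(x,\tau)=\sum_r(y^r,F(y^r))$ and that $(\tau,z)$ is a convex combination $\sum_s\omega_s(\xi_s,\xi_s^\beta)$ with $\xi_s\in[\tau_0,\tau_1]$. Then
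$$(x,z)=\sum_{r,s}\omega_s\frac{F(y^r)}{\tau}\Big(\frac{\xi_s\,y^r}{F(y^r)},\ \xi_s^\beta\Big)\in\operatorname{conv}\mathcal G .$$

The right side of (5) is closed because $D$ is compact. If points $(x^r,\xi_r)\in\mathcal C_0$ converge to $(x,\tau)$ with $\tau>0$, then so do the points $(\tau x^r/\xi_r,\tau)\in\mathcal C_0$. Hence the right side of (5) is the closure of $\operatorname{conv}\mathcal G$. □

For $x\in W$, set $s^-:=\max\{\tau_0,\underline F(x)\}$ and $s^+:=\min\{\tau_1,\overline F(x)\}$. By Lemma 2.1 and monotonicity, $x\in\Omega$ if and only if $s^-\le s^+$, and in that case
$$(x,z)\in\mathcal H\iff\begin{cases}\psi^-(s^-)\le z\le\psi^+(s^+),&\beta>0,\\ \psi^-(s^+)\le z\le\psi^+(s^-),&\beta<0.\end{cases}\tag{6}$$
It remains to find $\underline F$ and $\overline F$.

*Remark 2.2* (Connected graphs). If $G$ is connected, then $\{y\in W:y_1=1\}$ is compact, so $\mathcal C=\mathcal C_0\cup\{0\}$. Thus $\underline F$ and $\overline F$ are finite and positive, and they are lower and upper semicontinuous, respectively. For each $\tau\in[\underline F(x),\overline F(x)]$, the point $x$ is a convex combination of points of $W$ at which $F=\tau$. Indeed, write $(x,\tau)=\sum_r(y^r,F(y^r))$ and give the point $\tau y^r/F(y^r)$ the weight $F(y^r)/\tau$.

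### 2.2. Extreme rays and chains

For the rest of Section 2, $G$ is a tree. Root it at a vertex $o$ whose degree is not two, and orient the edges away from $o$. Reversing an edge replaces $(p_e,q_e)$ by $(1/q_e,1/p_e)$.

For $e=(i,j)$, let $b_e$ be the sum of $\alpha_k$ over $j$ and its descendants. We assume
$$0\le b_e\le1\qquad(e\in E).\tag{7}$$
This holds whenever all exponents have the same sign.

For $S\subseteq E$, let $r_e(S)=q_e$ if $e\in S$ and $r_e(S)=p_e$ otherwise. Define $v^S\in W$ by $v^S_o=1$ and $v^S_j=r_e(S)v^S_i$ for $e=(i,j)$. Then
$$F(v^S)=\prod_{e\in E}r_e(S)^{b_e}.$$
A *representation* of $x$ is a family $\lambda_S\ge0$ with $\sum_S\lambda_Sv^S=x$. Its *cost* is $\sum_S\lambda_SF(v^S)$.

**Lemma 2.3** (Reduction to extreme rays). *Under (7), $\underline F(x)$ is the minimum cost of a representation of $x$.*

*Proof.* Every cost belongs to the fiber of $\mathcal C$ over $x$, so it is at least $\underline F(x)$. By Remark 2.2 and homogeneity, it suffices to represent each $y\in W$ with $y_o=1$ at cost at most $F(y)$.

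Choose a random set $S$ by including the edges independently, with probabilities such that $\mathbb E\,r_e(S)=y_j/y_i$ for $e=(i,j)$. Independence gives $\mathbb E\,v^S=y$. Concavity of $r\mapsto r^{b_e}$ gives $\mathbb E\,F(v^S)\le\prod_e(y_j/y_i)^{b_e}=F(y)$. □

A *segment* is a maximal path whose interior vertices have degree two in $G$. Segments are directed paths, and their edge sets partition $E$.

Fix a segment $\sigma$. Relabel its vertices $1,\dots,m$ in the direction of the edges, and call the edge $(k,k+1)$ simply $k$. For $R\subseteq\sigma$, define $w^R\in\mathbb R^m$ by $w_1^R=1$ and $w^R_{k+1}=r_k(R)w^R_k$. For $x\in W$, put
$$\theta_k:=\frac{q_kx_k-x_{k+1}}{q_k-p_k}\in[0,x_k],\qquad g_k(t):=p_kt+(q_k-p_k)(t-\theta_k)_+ .$$
The function $g_k$ is a convex increasing bijection from $[0,x_k]$ onto $[0,x_{k+1}]$, and (1) reads $M_{k+1}=g_k\circ M_k$. Define
$$t_k:=M_k^{-1}(\theta_k),\qquad R(t):=\{k:t_k<t\}.\tag{8}$$
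The chain rule gives $M_k'(t)=w_k^{R(t)}$ for all but finitely many $t$. Let $\nu^x_\sigma(R)$ be the length of $\{t\in[0,x_1]:R(t)=R\}$. A *chain* is a family of sets totally ordered by inclusion.

**Lemma 2.4** (Unique chain decomposition). *The weighting $\nu=\nu_\sigma^x$ is the unique nonnegative weighting that is supported on a chain and satisfies $\sum_R\nu(R)w^R=(x_1,\dots,x_m)$.*

*Proof.* The sets $R(t)$ increase with $t$, and $\int_0^{x_1}M_k'=x_k$. So $\nu^x_\sigma$ has both properties.

Let $\nu$ be any weighting with these properties. Arrange its support in increasing order as a step function $\widetilde R(t)$ on $[0,x_1]$, giving each $R$ an interval of length $\nu(R)$. Let $\tilde t_k$ be the time at which edge $k$ enters, with $\tilde t_k=x_1$ if it never does. Put $\widetilde M_k(t)=\int_0^tw_k^{\widetilde R(s)}ds$.

Clearly $\widetilde M_1=M_1$. If $\widetilde M_k=M_k$, then
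$$\widetilde M_{k+1}(t)=p_kM_k(t)+(q_k-p_k)\big(M_k(t)-M_k(\tilde t_k)\big)_+ .$$
Evaluating at $t=x_1$ gives $M_k(\tilde t_k)=\theta_k$. Hence $\tilde t_k=t_k$ and $\widetilde M_{k+1}=M_{k+1}$. By induction all entry times agree, so $\nu=\nu^x_\sigma$. □

### 2.3. A rearrangement theorem

The *marginal* of a representation $\lambda$ on a segment $\sigma$ with first vertex $i$ is the weighting
$$R\longmapsto\sum_{S:\,S\cap\sigma=R}\lambda_Sv_i^S .$$
It satisfies the equation in Lemma 2.4, but its support need not be a chain.

**Theorem 2.5** (Rearrangement on a segment). *Assume (7). Let $\lambda$ represent $x\in W$, and let $\sigma$ be a segment. There is a representation $\lambda'$ of $x$, of no greater cost, whose marginal on $\sigma$ is $\nu_\sigma^x$ and whose marginals on all other segments equal those of $\lambda$.*

We sort the part of the tree below $\sigma$ in increasing order of cost and the remaining part in decreasing order. The last step is the usual Hardy–Littlewood argument. The main work is an induction along $\sigma$, in which the underlying measure changes at every edge.

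*Proof.* Label $\sigma$ as above. Let $E^+$ consist of the edges below vertex $m$, and let $E^-=E\setminus(\sigma\cup E^+)$. Write $S^\pm=S\cap E^\pm$. Since $v_1^S$ depends only on $S^-$, we may define
$$\chi^-(S^-):=\frac1{v_1^S}\prod_{e\in E^-}r_e(S)^{b_e},\qquad \chi^+(S^+):=\prod_{e\in E^+}r_e(S)^{b_e},$$
$$\phi_k(S):=\chi^+(S^+)\prod_{j=k}^{m-1}r_j(S)^{b_j}\qquad(1\le k\le m).$$
For each vertex $k$ of $G$, the measure $\mu_k(S):=\lambda_Sv_k^S$ on subsets of $E$ has total mass $x_k$. The cost of $\lambda$ is $\sum_S\chi^-\phi_1\mu_1$.

*Step 1: construction.* Choose a step function $U^-$ on $[0,x_1]$ whose distribution under Lebesgue measure is the $\mu_1$-distribution of $S^-$, ordered so that $\chi^-\circ U^-$ is nonincreasing. Likewise choose $U^+$ on $[0,x_m]$ with the $\mu_m$-distribution of $S^+$, ordered so that $\chi^+\circ U^+$ is nondecreasing. Put
$$U(t):=U^-(t)\cup R(t)\cup U^+(M_m(t)),\qquad \lambda'_S:=\frac{|\{t\in[0,x_1]:U(t)=S\}|}{v_1^S}.$$

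Let $\mu_k'$ be the measures associated with $\lambda'$. For $1\le k\le m$, the measure $\mu'_k$ is the image of $M_k'(t)\,dt$ under $U$, so its mass is $x_k$. The distribution of $S^-$ is the same under $\mu_1'$ and $\mu_1$. The substitution $s=M_m(t)$ shows that the distribution of $S^+$ is the same under $\mu'_m$ and $\mu_m$.

If $k$ is an endpoint of an edge of $E^-$, then $v_k^S/v_1^S$ depends only on $S^-$. Hence $S^-$ has the same distribution under $\mu_k'$ and $\mu_k$. The same reasoning applies to $E^+$, using $v_k^S/v_m^S$. Thus $\lambda'$ represents $x$ and has the stated marginals.

*Step 2: the new cost.* Define functions $\Lambda_k$ on $[0,x_k]$ by
$$\Lambda_m(t):=\int_0^t\chi^+(U^+(s))\,ds,\qquad \Lambda_k(t):=\int_0^tg_k'(s)^{b_k}\Lambda_{k+1}'(g_k(s))\,ds .$$
Because $b_k\ge0$, each integrand is positive and nondecreasing. Each $\Lambda_k$ is therefore increasing, convex and piecewise linear. Unwinding the recursion shows that the cost of $\lambda'$ is
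$$\int_0^{x_1}\chi^-(U^-(t))\,\Lambda_1'(t)\,dt.\tag{9}$$

*Step 3: comparison along the segment.* We claim that every family $\mathcal A$ of subsets of $E$ satisfies
$$\sum_{\mathcal A}\phi_k\mu_k\ \ge\ \Lambda_k(\mu_k(\mathcal A))\qquad(1\le k\le m).\tag{10}$$
For $k=m$ this holds because $\Lambda_m(t)$ integrates the smallest values of $\chi^+$ of total mass $t$.

Assume (10) for $k+1$, and abbreviate $p=p_k$, $q=q_k$, $b=b_k$ and $\Lambda=\Lambda_{k+1}$. Put
$$\mathcal A_0:=\{S\in\mathcal A:k\notin S\},\qquad t:=\mu_k(\mathcal A),\qquad s:=\mu_k(\mathcal A_0).$$
Since $\mu_{k+1}=r_k\mu_k$ has mass $x_{k+1}$, the sets that omit edge $k$ have total $\mu_k$-mass $\theta_k$. Hence $s\le s^*:=\min\{t,\theta_k\}$.

We have $\phi_k\mu_k=r_k^{b-1}\phi_{k+1}\mu_{k+1}$, and so
$$\sum_{\mathcal A}\phi_k\mu_k=(p^{b-1}-q^{b-1})\sum_{\mathcal A_0}\phi_{k+1}\mu_{k+1}+q^{b-1}\sum_{\mathcal A}\phi_{k+1}\mu_{k+1}.$$
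Both coefficients are nonnegative because $b\le1$. By the induction hypothesis, the right side is at least $h(s)$, where
$$h(\xi):=(p^{b-1}-q^{b-1})\Lambda(p\xi)+q^{b-1}\Lambda\big(p\xi+q(t-\xi)\big).$$
For $s\le\xi\le s^*$, the arguments satisfy
$$0\le p\xi\le p\xi+q(t-\xi)\le\mu_{k+1}(\mathcal A)\le x_{k+1}.$$
Since $\Lambda'$ is positive and nondecreasing, all but finitely many such $\xi$ satisfy
$$\begin{aligned}h'(\xi)&=p(p^{b-1}-q^{b-1})\Lambda'(p\xi)-(q-p)q^{b-1}\Lambda'\big(p\xi+q(t-\xi)\big)\\&\le(p^b-q^b)\Lambda'(p\xi)\le0 .\end{aligned}$$
Therefore
$$h(s)\ge h(s^*)=p^{b-1}\Lambda(ps^*)+q^{b-1}\big(\Lambda(g_k(t))-\Lambda(ps^*)\big)=\Lambda_k(t).$$
The last equality follows by splitting the integral defining $\Lambda_k(t)$ at $s^*$. This proves (10).

*Step 4: comparison of costs.* Apply (10) with $k=1$ to the families $\{S:\chi^-(S^-)>\eta\}$, and integrate over $\eta$:
$$\sum_S\chi^-\phi_1\mu_1\ \ge\ \int_0^\infty\Lambda_1\big(\mu_1\{\chi^->\eta\}\big)\,d\eta .$$
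The set $\{t:\chi^-(U^-(t))>\eta\}$ is an initial interval of length $\mu_1\{\chi^->\eta\}$. The right side is therefore equal to (9). □

## 3. Results

### 3.1. Flatness for real exponents

Let $G$ again be arbitrary, with $a\in\mathbb R^n$ and $\beta\neq0$. The cone $W$ is the product of cones $W_B$, one for each component $B$. Put $A_B:=\sum_{k\in B}\alpha_k$, so that $\sum_BA_B=1$.

If $A_B\ne0$, set $F_B(x_B):=\prod_{k\in B}x_k^{\alpha_k/A_B}$. This monomial has degree one, and Remark 2.2 applies to its functions $\underline F_B$ and $\overline F_B$ on $W_B$.

If $A_B=0$, then $\prod_{k\in B}x_k^{\alpha_k}$ is constant on rays and attains a positive minimum and a maximum on $W_B$. Let $\kappa^-$ be the product of these minima and $\kappa^+$ the product of these maxima. Empty products equal one.

**Theorem 3.1** (Reduction to components). *Let $x\in W$.*

*(a) If at least two components have $A_B>0$, then $\underline F(x)=0$. If $B_1$ is the only such component, then*
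$$\underline F(x)=\kappa^-\,\underline F_{B_1}(x_{B_1})^{A_{B_1}}\prod_{A_B<0}\overline F_B(x_B)^{A_B}.\tag{11}$$

*(b) If some component has $A_B<0$, then $\overline F(x)=+\infty$. Otherwise*
$$\overline F(x)=\kappa^+\prod_{A_B>0}\overline F_B(x_B)^{A_B}.\tag{12}$$

*Proof.* Suppose that $A_{B_1},A_{B_2}>0$. Obtain $y$ from $x$ by multiplying block $B_1$ by $\varepsilon$, block $B_2$ by $1-\varepsilon$, and all other blocks by $1/2$. Then $y,x-y\in W$, and $F(y)+F(x-y)\to0$ as $\varepsilon\downarrow0$. So $\underline F(x)=0$.

If $A_B<0$, multiply block $B$ by $\varepsilon$ and all other blocks by $1/2$. Now $F(y)\to\infty$, so $\overline F(x)=+\infty$.

Next let $\Gamma(x)$ be the right side of (11). The function
$$s_1^{A_{B_1}}\prod_{A_B<0}s_B^{A_B}=s_1\prod_{A_B<0}(s_B/s_1)^{A_B}$$
is convex, being the perspective of a log-convex function. It increases in $s_1$ and decreases in each $s_B$. Hence $\Gamma$ is convex, positively homogeneous, lower semicontinuous on $W$, and at most $F$. It follows that $\Gamma\le\underline F$.

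For the reverse inequality, write $x=(x',x'')$, where $x''$ collects the blocks with $A_B=0$. By Remark 2.2, each block of $x'$ is a convex combination of points at which $F_B$ equals the value $\underline F_B(x_B)$ or $\overline F_B(x_B)$ used in (11). Take the product of these convex combinations, and let $y''$ attain $\kappa^-$. This shows that $(x',\varepsilon y'',\Gamma(x))\in\mathcal C_0$ for every $\varepsilon>0$. The point $(\varepsilon x',x'',\varepsilon F(x))$ also belongs to $\mathcal C_0$. Their sum tends to $(x,\Gamma(x))$, which proves (11).

The right side of (12) is concave, positively homogeneous, upper semicontinuous and at least $F$, so it is at least $\overline F$. The same construction, with $y''$ attaining $\kappa^+$, gives equality. □

*Proof of Theorem 1.1.* Let $\beta>0$, so that $P$ counts the components with $A_B>0$. If $P\ge2$, then $\underline F=0$, and (6) gives $\operatorname{vex}f=\psi^-(\tau_0)=\ell$. Otherwise $P=1$ and $\underline F$ is positive. Scale a point so that $\underline F(x)=\tau_1$. Then $x\in\Omega$ and $\operatorname{vex}f(x)=u$.

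Let $\beta<0$, so that $P$ counts the components with $A_B<0$. If $P\ge1$, then $\overline F=+\infty$, and (6) gives $\operatorname{vex}f=\psi^-(\tau_1)=\ell$. Otherwise $\overline F$ is finite. A point with $\overline F(x)=\tau_0$ then lies in $\Omega$ and has $\operatorname{vex}f(x)=u$. □

*Remark 3.2* (Closures). For connected $G$, the set $\mathcal G$ is compact, so $\mathcal H=\operatorname{conv}\mathcal G$. Suppose that $G$ is disconnected and $a>0$. Every point of $\mathcal H$ satisfies $f(x)\ge\ell$ and so has $x\in W$. The first paragraph of the proof of Theorem 3.1 shows that the fiber of $\mathcal C_0$ is $(0,F(x)]$. Since $\tau_0>0$, Lemma 2.1 again gives $\mathcal H=\operatorname{conv}\mathcal G$. Thus Theorem 1.1 contains the main theorem of [2] for $\ell>0$.

The value $\ell=0$ on the closed orthant is also allowed in [2]. For $a>0$ and disconnected $G$, flatness is then immediate: $x$ is the midpoint of $(2x_B,0)$ and $(0,2x_{N\setminus B})$, and $f$ vanishes at both.

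### 3.2. The lower envelope on paths and trees

Let $G$ be a tree and $x\in W$. For each segment $\sigma$, order its edges by the times (8), breaking ties arbitrarily. Let $\mathcal K_\sigma$ be the chain of the $|\sigma|+1$ initial sets of this order. It contains the support of $\nu_\sigma^x$. Put
$$\mathcal K:=\{S\subseteq E: S\cap\sigma\in\mathcal K_\sigma\text{ for every segment }\sigma\}.$$

**Theorem 3.3** (Product-of-chains formula). *Let $G$ be a tree with $L$ leaves, and assume (7). Then $|\mathcal K|\le n^{2L-3}$ and*
$$\underline F(x)=\min\Big\{\sum_{S\in\mathcal K}\lambda_SF(v^S):\ \sum_{S\in\mathcal K}\lambda_Sv^S=x,\ \lambda\ge0\Big\}.\tag{13}$$

*Proof.* Start with an optimal representation from Lemma 2.3, and apply Theorem 2.5 once to each segment. Each application preserves the other marginals. We obtain an optimal representation with marginal $\nu_\sigma^x$ on every $\sigma$, and its support lies in $\mathcal K$. This proves (13).

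Suppressing the vertices of degree two leaves a tree with $L$ leaves and at most $L-2$ other vertices. So there are at most $2L-3$ segments, and $|\mathcal K|=\prod_\sigma(|\sigma|+1)\le n^{2L-3}$. □

*Proof of Theorem 1.2 and Theorem 1.3(a).* For $a>0$, condition (7) holds and $\overline F=F$. By (6) and Remark 3.2, formulas (3) and (4) hold with $\underline F$ in place of $\Phi$. Theorem 3.3 now gives Theorem 1.3(a).

A path rooted at vertex $1$ is a single segment. By Lemma 2.4, the only feasible point of (13) is $\nu^x_\sigma$. Hence
$$\underline F(x)=\int_0^{x_1}F(v^{R(t)})\,dt=\Phi(x).$$
Each $t_k=g_1^{-1}\circ\dots\circ g_{k-1}^{-1}(\theta_k)$ takes $O(k)$ operations. Given the powers $p_k^{b_k}$ and $q_k^{b_k}$, sorting these $n-1$ times and summing over the resulting intervals completes the evaluation in $O(n^2)$ operations. □

### 3.3. The full graph hull

**Corollary 3.4** (Explicit hulls). *Let $a\in\mathbb R^n$ with $\beta\ne0$. Suppose that each component of $G$ is a vertex, an edge, or a path whose exponents are all positive or all negative. Then $\mathcal H$ is given over $W$ by (6) and Theorem 3.1, with the following data.*

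1. *A vertex $k$ with $a_k\ne0$ has $\underline F_B=\overline F_B=x_k$. If $a_k=0$, it contributes the factor one.*
2. *For an edge $(i,j)$ with bounds $p,q$ and $a_i+a_j\ne0$, put*
$$b:=\frac{a_j}{a_i+a_j},\qquad \Phi_B:=\frac{(qx_i-x_j)p^b+(x_j-px_i)q^b}{q-p}.$$
*Then $(\underline F_B,\overline F_B)$ equals $(\Phi_B,F_B)$ if $0\le b\le1$, and $(F_B,\Phi_B)$ otherwise.*
3. *An edge with $a_i+a_j=0$ contributes $\min\{p^{\alpha_j},q^{\alpha_j}\}$ to $\kappa^-$ and $\max\{p^{\alpha_j},q^{\alpha_j}\}$ to $\kappa^+$.*
4. *A path with exponents of one sign has $\overline F_B=F_B$, and $\underline F_B$ is given by (2) with exponents $\alpha_k/A_B$.*

*Proof.* Items 1 and 3 are immediate. Item 4 is the path formula applied to $F_B$, whose exponents are positive.

In item 2, $F_B=x_i(x_j/x_i)^b$ is concave for $0\le b\le1$ and convex otherwise. It therefore equals $\overline F_B$ in the first case and $\underline F_B$ in the second. The linear function $\Phi_B$ agrees with $F_B$ on the two boundary rays, so it minorizes $F_B$ in the first case and majorizes it in the second. Its value is attained by splitting $x_B$ along these rays. □

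**Example 3.5** (One cone with a negative exponent). Let $f=x_1x_2/x_3$ and impose only $x_1\le x_2\le4x_1$. Over $W$, the closed hull is
$$\max\Big\{\ell,\ \frac{(2x_1+x_2)^2}{9x_3}\Big\}\le z\le u .$$
Thus a free third coordinate need not flatten the envelope.

**Example 3.6** (Two linked cones). Let $f=x_1x_2x_3$, with $x_2/x_1$ and $x_3/x_2$ in $[1,8]$. At the ray generators $(1,1,1)$, $(1,8,8)$, $(1,1,8)$ and $(1,8,64)$, the function $F$ takes the values $1,4,2,8$. Interpolating on the two maximal chains gives
$$\Phi(x)=\max\Big\{\frac{8x_1+5x_2+x_3}{14},\ \frac{8x_1-2x_2+x_3}{7}\Big\},\qquad \operatorname{vex}f=\max\{\ell,\Phi^3\}.$$

### 3.4. Sharpness of the dependence on the leaves

We use two known results.

The first concerns multimarginal transport. For a rational array $C$ indexed by $\{0,\dots,m\}^L$, let $\mathrm{MOT}_C(\nu)$ be the least expected value of $C$ over probability distributions with marginals $\nu_1,\dots,\nu_L$. Suppose that the entries of $C$ and of a rational array $\omega$ have bit length polynomial in $m$ and $L$. By [13, Theorem 3.1], a deterministic algorithm with an oracle for $\mathrm{MOT}_C$ computes
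$$\min_{j}\Big(C_j-\sum_{i=1}^L\omega_{i,j_i}\Big)\tag{14}$$
in time polynomial in $m$ and $L$.

The second concerns Subset Sum with $d$ positive integers and a target, each of $O(d)$ bits. This problem is NP-hard. Under ETH, there is $\delta>0$ such that it has no $O(2^{\delta d})$-time algorithm. This follows from the standard reduction from 3-SAT and the sparsification lemma [15].

*Proof of Theorem 1.3(b).* Join $L\ge3$ paths, each with $m$ edges, at a root $o$. Let $n=Lm+1$ and $a=(1,\dots,1)$. Give the $k$th edge of path $i$ the bounds $1$ and $\rho_{ik}^{\,n}$, where $\rho_{ik}>1$ is rational. This edge has $b_e=(m-k+1)/n$. Let $R_{ij}$ consist of the first $j$ edges of path $i$.

Given probability vectors $\nu_1,\dots,\nu_L$ on $\{0,\dots,m\}$, define $x$ on path $i$ as $\sum_j\nu_i(j)w^{R_{ij}}$. In particular $x_o=1$. By Lemma 2.4, the chain decomposition on path $i$ is $\nu_i$. By Theorem 2.5, some optimal representation has these marginals. Conversely, every distribution with these marginals represents $x$. Therefore
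$$\underline F(x)=\mathrm{MOT}_C(\nu),\qquad C_j:=\prod_{i=1}^L\prod_{k\le j_i}\rho_{ik}^{\,m-k+1}.$$
Take $\ell=1$ and $u=f(x)+1$. Since $\underline F(x)\ge1$, we have $x\in T$ and $\operatorname{vex}f(x)=\underline F(x)^n$. An algorithm for the envelope thus provides the oracle $\mathrm{MOT}_C$.

Now take a Subset Sum instance with $d$ items and target $s_*$. Split the items into $L$ groups of size at most $\lceil d/L\rceil$, and put $m+1=2^{\lceil d/L\rceil}$. List the distinct subset sums of group $i$ as
$$0=s_{i0}<s_{i1}<\dots<s_{im},$$
padding the list with integers above $s_*$ if needed. The instance is solvable exactly when $\sum_is_{i,j_i}=s_*$ for some $j$. Put
$$Q:=s_*+\sum_is_{im},\qquad y_j:=\frac1Q\sum_is_{i,j_i},\qquad y_*:=\frac{s_*}Q .$$

First consider the real values
$$\rho_{ik}=\exp\frac{s_{ik}-s_{i,k-1}}{Q(m-k+1)},\qquad \omega_{ik}=\frac{e^{y_*}s_{ik}}{Q}.$$
The objective in (14) becomes $e^{y_j}-e^{y_*}y_j$. It equals $e^{y_*}(1-y_*)$ if $y_j=y_*$. Otherwise it is larger by at least $(y_j-y_*)^2/2\ge1/(2Q^2)$.

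Round the $\rho_{ik}$ upward and round the $\omega_{ik}$, using $O(\log(nQ))$ bits, so that every objective value changes by less than $1/(8Q^2)$. The value of (14) still decides the instance. All data have $n^{O(1)}$ bits, with an absolute constant in the exponent.

The choice $L=d$ gives $m=1$, so the tree is a star and the reduction is polynomial. This proves NP-hardness.

For fixed $L$, we have $n=O(2^{d/L})$. The reduction makes $n^{O(1)}$ queries of length $n^{O(1)}$. An $O(|I|^{cL})$ algorithm would therefore solve Subset Sum in time $O(2^{K(c+1/L)d})$ for an absolute constant $K$. This contradicts ETH when $c<\delta/(2K)$ and $L>2K/\delta$. □

## 4. Discussion

### 4.1. Certificates and separation

An optimal solution of (13) decomposes $x$ into extreme rays, and the proof of Lemma 2.1 converts such decompositions into convex combinations of graph points. The dual of (13) gives globally valid cuts, although it omits the constraints of all rays outside $\mathcal K$.

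**Proposition 4.1** (Cuts from the reduced program). *In the setting of Theorem 3.3, the polyhedron*
$$\{c\in\mathbb R^n:c^\top v^S\le F(v^S)\text{ for all }S\in\mathcal K\}$$
*has a vertex $c$ with $c^\top x=\underline F(x)$. Every vertex satisfies $c^\top y\le\underline F(y)$ for all $y\in W$.*

*Proof.* The family $\mathcal K$ contains a maximal chain of subsets of $E$. For $e=(i,j)$, the functional $y_j-p_ey_i$ vanishes at $v^S$ exactly when $e\notin S$. Applying these functionals in the reverse order of the chain shows that its $n$ vectors are linearly independent. The polyhedron is therefore pointed, and duality gives the first assertion.

Let $y\neq0$ be a nonnegative combination of the $v^S$ with $S\in\mathcal K$. Its marginals are supported on the chains $\mathcal K_\sigma$, so by Lemma 2.4 they equal $\nu_\sigma^y$. The proof of (13) then applies at $y$ with the same family $\mathcal K$. Hence $c^\top y\le\underline F(y)$ for every feasible $c$.

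A vertex $c$ is tight at $n$ linearly independent vectors $v^S$. On their cone, Lemma 2.3 gives the reverse inequality. Thus $c^\top y=\underline F(y)$ on a nonempty open set. A linear function that agrees with a convex function on an open set minorizes it everywhere. □

For $a>0$, a point $(x,z)\in W\times[\ell,u]$ lies in $\mathcal H$ exactly when
$$\underline F(x)\le(\psi^-)^{-1}(z)\qquad\text{and}\qquad(\psi^+)^{-1}(z)\le F(x).$$
The second condition is a smooth convex constraint. On a tree, a violation of the first is cut off by the convex inequality $c^\top x\le(\psi^-)^{-1}(z)$ or its linearization. On a path, finding $c$ requires only one $n\times n$ linear system.

### 4.2. Approximation on arbitrary trees

The hardness in Theorem 1.3 concerns exact values. Standard knapsack rounding gives an approximation scheme for any number of leaves.

**Proposition 4.2** (Approximation scheme). *Let $G$ be a tree, let $a>0$, and let all data be rational. For rational $0<\varepsilon<1$, the value $\underline F(x)$ can be computed within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

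*Proof.* Put $\eta=\varepsilon/(4n)$, and choose integers $d_e\ge0$ with
$$|d_e\log(1+\eta)-b_e\log(q_e/p_e)|\le\eta .$$
These integers are polynomially bounded. With $d(S)=\sum_{e\in S}d_e$, the number $(1+\eta)^{d(S)}$ is within a factor $e^{\varepsilon/4}$ of $F(v^S)/F(v^\varnothing)$. By Lemma 2.3 and duality, it suffices to approximate $F(v^\varnothing)$ to the same accuracy and to solve
$$\max\{c^\top x:\ c^\top v^S\le(1+\eta)^{d(S)}\text{ for all }S\subseteq E\}.$$

To separate these constraints, let $H_i(d)$ be the largest value of $\sum_kc_kv_k^S/v_i^S$, summed over the subtree rooted at $i$, among edge sets $S$ of that subtree with $d(S)=d$. A child $j$ joined by the edge $e$ contributes either $p_eH_j(d')$ at weight $d'$ or $q_eH_j(d')$ at weight $d'+d_e$. Starting from $c_i$ and merging the children one at a time computes every $H_i$ in polynomial time. Comparing $H_o(d)$ with $(1+\eta)^d$ solves the separation problem, so the ellipsoid method [16] solves the program. □

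### 4.3. Limitations

The flatness criterion covers all graphs, but the evaluation results do not cover components that contain cycles. The edge ratios around a cycle cannot be chosen independently, so Step 1 of Theorem 2.5 fails. We do not know the complexity even for a single cycle. For a tree with at least three vertices and exponents of both signs, Theorem 3.3 gives $\underline F$ under (7), but we have no general formula for $\overline F$. Bounds on individual variables are not treated.

The excluded degree $\beta=0$ is degenerate. For $x,y\in T$, the points
$$(1-\varepsilon)(\varepsilon y,f(y))+\varepsilon(x/\varepsilon,f(x))\in\operatorname{conv}\mathcal G$$
tend to $(x,f(y))$. The closed lower envelope is then the constant $\inf_Tf$. We do not describe its domain.

## 5. Conclusion

For nonzero total degree and a positive lower value bound, flatness depends only on the exponent sums of the components of the constraint graph. For positive exponents, the envelope on a connected graph is never flat. It has the closed form (1)–(4) on a path, and on a tree it is obtained from a product of one chain per segment. Under ETH, the resulting exponent is optimal up to a constant factor as a function of the number of leaves.

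## Notations

| Symbol | Meaning |
|---|---|
| $G$; $L$ | Constraint graph; number of leaves when $G$ is a tree |
| $W$; $T$ | Intersection of the cones; its part with $\ell\le f\le u$ |
| $\mathcal G$; $\mathcal H$ | Bounded graph; its closed convex hull |
| $\beta$; $\alpha$; $F$ | Total degree; $a/\beta$; $f^{1/\beta}$ |
| $\underline F$; $\overline F$ | Closed convex and concave envelopes of $F$ on $W$ |
| $A_B$; $b_e$ | Sum of $\alpha$ over a component; over the subtree below an edge |
| $v^S$ | Ray generator with the edges of $S$ at their upper ratio bounds |
| $\nu^x_\sigma$; $\mathcal K$ | Chain decomposition on a segment; product of the chains |
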